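# Learning With Guarantee When Every Reward Level Is Adversarial: A Gram Matrix Law and the Greatest Attainable Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the constrained bandit of Cai, Liu, Chen and Lui, a policy must deliver enough level-1 reward while maximizing the product of the level-1 and level-2 rewards. Their level-1 reward is always stochastic. We ask what the product structure is worth when this reward is adversarial. With relative slack $\epsilon$ in the guarantee, existing competitive-ratio results retain an $\epsilon$ fraction of the optimal reward, as time-sharing does. We show that time-sharing has a *greatest improvement*. For $n$ adversarial reward streams, one bandit policy ensures that the diagonal matrix of its totals dominates a Gram matrix of square-root rewards of every fixed selection. The error is $O(\sqrt{mMT\ln(Mn)})$ when $m$ of $M$ arms are played for $T$ slots, and an adversary can force every minimal point of the inequality. For two-level rewards we obtain an explicit benchmark. Under a load condition, it is pointwise the greatest attainable benchmark that depends on the comparator's reward profile. For single plays with stochastic level-2 rewards, the optimal ratio against the best feasible arm is then exactly $2\sqrt\epsilon/(1+\sqrt\epsilon)$.

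**Index Terms—** Multi-armed bandit, adversarial constraints, multi-level rewards, performance guarantee, competitive ratio

## 1 Introduction

Many network applications earn a reward in two steps. A channel must be free before its throughput matters, and a viewer must be online before the viewer's device can transcode a video. An operator may promise a certain amount of the first quantity while trying to maximize the product of the two. Cai et al. [1] model this as a constrained multi-armed bandit (MAB) with *multi-level rewards*. They allow the level-2 reward to be stochastic or time-varying, and they keep the level-1 reward stochastic.

In these applications, however, the level-1 reward is often the less stationary of the two. Availability follows other people's behavior, whereas throughput and computing power depend largely on hardware.

An adversarial level-1 reward makes the constraint adversarial. Sub-linear regret and sub-linear violation are then incompatible in general [2]. The state of the art [3], [4], [6] assumes that some selection delivers $\rho/(1-\epsilon)$ in *every* slot, where $\rho$ is the guarantee threshold. Mixing this selection with weight $1-\epsilon$ and the most rewarding selection with weight $\epsilon$ is always feasible. The resulting ratio $\epsilon$ is optimal for general rewards [5].

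Multi-level rewards are special, because the reward being maximized contains the guaranteed reward as a factor. An arm that pays well must also contribute to the guarantee. This paper determines *how much this overlap is worth against an adversary*.

**Contributions.** (i) We design a policy, *Gram Sharing* (GS), for any number of adversarial reward streams. It satisfies a matrix inequality whose diagonal is the time-sharing guarantee and whose other entries measure the overlap of the streams (Theorem 1). (ii) We prove a matching converse (Theorem 2). (iii) For two-level rewards we attain an explicit benchmark $\Phi$, with slack needed only *on average* (Theorem 3). It strictly exceeds the $\epsilon$ fraction of any positive comparator reward. (iv) We prove that $\Phi$ cannot be raised at any finitely supported profile satisfying a load condition (Theorem 4). (v) We derive exact ratios and an exact reward and violation tradeoff for channel selection.

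Section 2 gives the model, and Section 3 gives the policies and theorems. Sections 4 and 5 derive their consequences. Section 6 reviews earlier work, Section 7 concludes, and the appendices prove the theorems.

## 2 Constrained Multi-Armed Bandit Model

There are $M$ arms and $T$ slots. In slot $t$ the policy selects a set $\mathcal I_t$ of $m<M$ arms. Selection vectors lie in $\mathcal P=\{q\in[0,1]^M:\sum_iq_i=m\}$.

Arm $i$ has a level-1 reward $u_i^t\in[0,1]$, a level-2 reward $v_i^t\in[0,1]$, and a compound reward $u_i^tv_i^t$. Both levels are observed for the selected arms only. The rewards of a slot are fixed before $\mathcal I_t$ is drawn, and they may depend arbitrarily on the past. Write

$$A_t=\sum_{s\le t}\sum_{i\in\mathcal I_s}u_i^s,\qquad G_t=\sum_{s\le t}\sum_{i\in\mathcal I_s}u_i^sv_i^s .$$

For a fixed comparator $q\in\mathcal P$, define $A_t(q)$ and $G_t(q)$ by replacing $\sum_{i\in\mathcal I_s}$ with $\sum_iq_i$. We call $q$ *feasible* if $A_T(q)\ge\rho T$, where $\rho>0$.

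We refer to this general model as the *time-varying* case. In the *stochastic* case, the vector $(v_i^t)_i$ is drawn afresh from a fixed law with unknown means $v_i$. It is independent of the past, of the current level-1 rewards, and of $\mathcal I_t$. Level-1 rewards are adversarial in both cases.

Fix a slack $\epsilon\in(0,1)$, and put

$$\beta=1-\epsilon,\qquad \kappa=\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon},\qquad \alpha=1-\kappa=\frac{2\sqrt\epsilon}{1+\sqrt\epsilon}.$$

Note that $\beta\kappa=(1-\sqrt\epsilon)^2$.

### 2.1 Regret

The *profile* of $q$ records how much level-1 reward it collects at each level-2 value. It is the measure on $[0,1]$ given by

$$\mu_q(E)=\frac1T\sum_{t,i}q_iu_i^t\,\mathbb 1(v_i^t\in E).$$

Its total mass is $|\mu_q|=A_T(q)/T$, and $\int v\,d\mu_q=G_T(q)/T$. In the stochastic case we use the means $v_i$ in place of $v_i^t$ in both $\mu_q$ and $G_T(q)$.

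Define

$$\psi_\lambda(v)=\min\Big\{v,\big(\sqrt{\epsilon v}+\sqrt{\beta\lambda}\big)^2\Big\},\qquad \Phi(\mu)=\max_{\lambda\ge0}\Big\{\int\psi_\lambda\,d\mu-\lambda\rho\Big\}.\tag{1}$$

We have $\psi_\lambda(v)=v$ exactly when $\lambda\ge\kappa v$, so the maximum is attained in $[0,\kappa]$. The *regret* is

$$\mathrm R(T)=T\max_{q\in\mathcal P}\Phi(\mu_q)-G_T.\tag{2}$$

The choice $\lambda=0$ in (1) gives the earlier benchmark $\epsilon\max_qG_T(q)$.

### 2.2 Violation

An adversary can make the threshold unreachable. We therefore require the policy to deliver either the quota $\rho T$ or a $\beta$ fraction of what the best fixed selection delivers:

$$\mathrm V(T)=\Big[\min\big\{\rho T,\ \beta\max_{q}A_T(q)\big\}-A_T\Big]^+.\tag{3}$$

This is the usual violation $[\rho T-A_T]^+$ whenever

$$\max_qA_T(q)\ge\rho T/\beta.\tag{4}$$

Condition (4) asks for slack on average only. Unlike a per-slot margin, it permits long outages of all arms.

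## 3 Policy Design

We first share the plays among several reward streams, and then add the quota.

### 3.1 Gram Sharing (GS)

Suppose that arm $i$ pays $r_{i,k}^t\in[0,1]$ in stream $k=1,\dots,n$, under the protocol of Section 2. For $n$-level rewards, stream $k$ can be the product of the first $k$ levels. Let $S_k^t$ and $S_k^t(q)$ be the stream-$k$ totals of the policy and of $q$ up to slot $t$.

Fix shares $\epsilon_k>0$ with sum one. Time-sharing among $n$ separate learners yields $S_k^T\ge\epsilon_kS_k^T(q)-o(T)$. To go further, define

$$z_i^t=\Big(\sqrt{\epsilon_kr_{i,k}^t}\Big)_{k\le n},\qquad Z_i^t=z_i^t(z_i^t)^\top,\qquad \Gamma_t(q)=\sum_{s\le t}\sum_iq_iZ_i^s .$$

The diagonal entries of the Gram matrix $\Gamma_t(q)$ are $\epsilon_kS_k^t(q)$. The other entries are weighted Hellinger affinities between the streams. Our target is $\operatorname{diag}(S^t)\succeq\Gamma_t(q)$ for all $q$, in the positive semidefinite order.

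GS keeps one symmetric $n\times n$ weight matrix per arm. We view $W=(W_1,\dots,W_M)$ as a block-diagonal matrix and set

$$D_k(W)=\frac1m\sum_j(W_j)_{kk},\qquad \mathcal W=\big\{W\succeq0:\ \operatorname{tr}W=m,\ (W_i)_{kk}\le D_k(W)\ \text{for all } i,k\big\}.$$

The set $\mathcal W$ is compact and convex, and $\sum_kD_k=1$ on it. The next lemma turns weights into a selection vector.

**Lemma 1.** *Let $W\in\mathcal W$ be positive definite, and let*

$$x_i(W)=\sum_k\epsilon_k\frac{(W_i)_{kk}}{D_k(W)}.\tag{5}$$

*Then $x(W)\in\mathcal P$. Moreover, for every $r\in[0,1]^n$ and $z=(\sqrt{\epsilon_kr_k})_k$,*

$$z^\top W_iz\le x_i(W)\sum_kD_k(W)\,r_k\le x_i(W).$$

*Proof.* For each $k$, the vector $((W_i)_{kk}/D_k)_i$ lies in $\mathcal P$, and $x(W)$ is a convex combination of these vectors. Since $|(W_i)_{kl}|\le\sqrt{(W_i)_{kk}(W_i)_{ll}}$, Cauchy–Schwarz gives

$$z^\top W_iz\le\Big(\sum_k\sqrt{\epsilon_k(W_i)_{kk}/D_k}\,\sqrt{D_kr_k}\Big)^2\le x_i\sum_kD_kr_k.$$

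The last sum is at most one. ∎

Let $\bar Z$ be the matrix with entries $\sqrt{\epsilon_k\epsilon_l}$. Let $\mathrm{KL}(P\|Q)=\operatorname{tr}(P\ln P-P\ln Q-P+Q)$ be the matrix relative entropy.

**Algorithm 1. Gram Sharing (GS)**

**Input:** $M,m,T$, the shares, and $\delta\in(0,1)$.

**Init:** $L=\ln(Mn/\delta)$, $\eta=\sqrt{mL/(MT)}$, $\gamma=2\eta M/m$, and $W_i^1=\frac m{Mn}I$. If $\gamma>1/2$, play arbitrarily. Otherwise, for $t=1,\dots,T$:

1. Set $p_i^t=(1-\gamma)x_i(W^t)+\gamma m/M$.
2. Draw a set $\mathcal I_t$ of $m$ arms with marginals $p_i^t$, using dependent rounding [7].
3. Observe the selected arms. Set $h_k^t=\sum_{i\in\mathcal I_t}r_{i,k}^t$ and $\hat Z_i^t=Z_i^t\,\mathbb 1(i\in\mathcal I_t)/p_i^t$.
4. Set $X_i^t=\hat Z_i^t+\eta\bar Z/p_i^t-\operatorname{diag}(h^t)/m$.
5. Set $W^{t+1}=\arg\min_{W\in\mathcal W}\mathrm{KL}\big(W\,\|\exp(\ln W^t+\eta X^t)\big)$.

For $m=1$, line 5 only normalizes the trace, and a slot costs $M$ eigendecompositions of size $n$. For $m>1$, it is a convex program in $O(Mn^2)$ variables.

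### 3.2 Gram Sharing With a Quota (GS-Q)

Once the quota has been delivered, the level-1 stream no longer needs a share. This suggests a policy with two phases.

In the time-varying case, let $w_i^t=v_i^t$. In the stochastic case, use the upper confidence bound

$$w_i^t=\min\Big\{1,\ \bar v_i^t+\sqrt{L'/N_i^t}\Big\},\qquad L'=\ln(2MT/\delta).$$

Here $\bar v_i^t$ is the average of the $N_i^t$ earlier level-2 observations of arm $i$, and $w_i^t=1$ if $N_i^t=0$.

**Algorithm 2. Gram Sharing With a Quota (GS-Q)**

1. While $A_{t-1}<\rho T$, run GS on the two streams $(u_i^tw_i^t,\ u_i^t)$ with shares $(\epsilon,\beta)$.
2. In the remaining slots, run a fresh copy of GS on the single stream $u_i^tw_i^t$.

Both copies use the parameters $T$ and $\delta$.

### 3.3 Regret and Violation Analysis

**Theorem 1 (Gram matrix law).** *With probability at least $1-2\delta$, GS satisfies, for all $t\le T$ and all $q\in\mathcal P$,*

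$$\Gamma_t(q)\preceq\operatorname{diag}(S^t)+\Delta_nI,\qquad \Delta_n=24\sqrt{mMT\ln(Mn/\delta)}.\tag{6}$$

The error does not depend on the shares. For $m\le M/2$, it is optimal up to the logarithm, since regret $\Omega(\sqrt{mMT})$ is unavoidable with one stream [8].

In our two converses, a policy means a family of policies indexed by $T$. It may even see all rewards of a slot before selecting. A policy *honors the shares* if $\mathbb ES_k^T\ge\epsilon_k\max_qS_k^T(q)-o(T)$ for every $k$, uniformly over deterministic instances.

**Theorem 2 (Every minimal point can be forced).** *Let $M\ge(n+1)m$. Fix $r^{(1)},\dots,r^{(J)}\in(0,1]^n$ and lengths $\ell_j>0$ with sum one. Put*

$$z^{(j)}=\Big(\sqrt{\epsilon_kr_k^{(j)}}\Big)_k,\qquad \Gamma=m\sum_j\ell_jz^{(j)}(z^{(j)})^\top.$$

*Let $d$ be any coordinatewise minimal vector with $\operatorname{diag}(d)\succeq\Gamma$. For every sufficiently small scale $\omega>0$, there are deterministic instances with the following properties.*

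*(a) Some $m$ arms each pay $\omega r^{(j)}$ throughout the $j$th of $J$ consecutive blocks, which has $\ell_jT+O(1)$ slots. Their Gram matrix is thus $\omega T\Gamma+O(1)$.*

*(b) Every policy that honors the shares has $\mathbb ES^T=\omega Td+o(T)$.*

Thus, up to scale, (6) is all that a share-honoring policy can promise in terms of one comparator's piecewise-constant rewards. We now return to the constrained problem.

**Theorem 3.** *In the time-varying case, with probability at least $1-4\delta$, GS-Q satisfies*

$$\mathrm R(T)\le3\Delta_2+m,\qquad \mathrm V(T)\le\Delta_2 .$$

*On the same event, $A_t\ge\min\{\rho T,\beta\max_qA_t(q)\}-\Delta_2$ for all $t$. In the stochastic case, these statements hold with probability at least $1-6\delta$, after adding $6\sqrt{mMTL'}$ to the regret bound.*

**Theorem 4 (The benchmark cannot be raised).** *Let $M\ge2m$, and let $\mu$ be a finitely supported measure on $[0,1]$ satisfying the load condition*

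$$|\mu|+\rho/\beta\le m.\tag{7}$$

*There are deterministic instances satisfying (4) with the following properties.*

*(a) Some set of $m$ arms has profile $\mu$, up to an excess of $O(1/T)$ in each atom.*

*(b) Every policy with $\mathbb E\mathrm V(T)=o(T)$ uniformly over deterministic instances has $\mathbb EG_T\le T\Phi(\mu)+o(T)$.*

*If $\mu$ has a single atom, each arm's level-2 reward is constant. In that case, (b) needs the violation bound only on instances that satisfy (4) and have constant level-2 rewards.*

**Remark.** One might expect a tradeoff between profiles, so that a better promise against one comparator forces a worse promise against another. Theorems 3 and 4 show that there is no such tradeoff in the range (7). One policy attains the optimal value at every profile.

## 4 Applications

### 4.1 Problem Description

In opportunistic channel selection [1], $u_i^t$ is the fraction of slot $t$ during which channel $i$ is free, and $v_i^t$ is its throughput. Primary users may now behave arbitrarily. A secondary user needs $\rho T$ units of airtime and wants to transmit as much data as possible. Crowdsensing and crowdsourced transcoding have the same form, with data volume or viewer availability at level 1.

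### 4.2 Performance Evaluation

We evaluate GS-Q analytically. Below, $\gtrsim$ means "at least, up to the regret bound of Theorem 3 and on its event."

**Corollary 1.** *The following hold simultaneously for all $q\in\mathcal P$.*

*(a) $G_T\gtrsim T\Phi(\mu_q)$, and $T\Phi(\mu_q)>\epsilon G_T(q)$ whenever $G_T(q)>0$.*

*(b) $G_T\gtrsim G_T(q)-\kappa\rho T$.*

*(c) If $q$ is feasible and $\mu_q$ is supported in $[\theta,K\theta]$ for some $\theta>0$, then*

$$G_T\gtrsim\Big(\epsilon+\frac{\alpha-\epsilon}{\sqrt K}\Big)G_T(q).$$

*Proof.* (a) We always have $\psi_\lambda(v)\ge\epsilon v$. For $v\ge\lambda/\kappa$, the excess is at least $2\sqrt{\epsilon\beta\lambda v}$. For small $\lambda>0$, the integral of this excess is larger than $\lambda\rho$.

(b) Take $\lambda=\kappa$.

(c) Take $\lambda=\kappa\theta$. Feasibility gives $\Phi(\mu_q)\ge\int(\psi_\lambda-\lambda)\,d\mu_q$. For $v\ge\theta$,

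$$\psi_\lambda(v)-\lambda=\epsilon v+2\sqrt\epsilon(1-\sqrt\epsilon)\sqrt{v\theta}-\epsilon\kappa\theta\ \ge\ \epsilon v+(\alpha-\epsilon)\sqrt{v\theta}.$$

Here we used $\theta\le\sqrt{v\theta}$ and the identity $2\sqrt\epsilon(1-\sqrt\epsilon)-\epsilon\kappa=\alpha-\epsilon$. Finally, $\sqrt{v\theta}\ge v/\sqrt K$. ∎

The policy needs to know neither $\theta$ nor $K$, and arms outside the support of $q$ are unrestricted.

**Corollary 2.** *Let $m=1$, let the level-2 rewards be stochastic, and suppose that $\rho+\rho/\beta\le1$. Consider the policies that deliver $\mathbb EA_T\ge\rho T-o(T)$ whenever (4) holds. The largest fraction of the best feasible arm's reward that such a policy can ensure, in expectation and up to $o(T)$, is exactly*

$$\alpha=\frac{2\sqrt\epsilon}{1+\sqrt\epsilon}.$$

*Proof.* A single arm has a profile with one atom, so Corollary 1(c) applies with $K=1$. Take $\delta=1/T$.

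For the converse, apply Theorem 4 to the measure with mass $\rho$ at $v=1$. The objective in (1) is then $\rho(\epsilon+2\sqrt{\epsilon\beta\lambda}-\epsilon\lambda)$ on $[0,\kappa]$. It increases there because $\kappa\le\beta/\epsilon$. Hence $\Phi=\rho(1-\kappa)=\alpha\rho$. ∎

**Table 1. Guaranteed fraction of a feasible comparator's reward**

| Slack $\epsilon$ | 0.01 | 0.04 | 0.25 |
|---|---|---|---|
| Earlier ratio, per-slot slack | 0.010 | 0.040 | 0.250 |
| GS-Q, average slack, $K=4$ | 0.096 | 0.187 | 0.458 |
| GS-Q, average slack, $K=1$ | 0.182 | 0.333 | 0.667 |

Switching at the quota does not by itself produce this gain. Let one arm always have $(u,v)=(1,0)$. Let another have $(\beta,1)$ for $\rho T/\beta$ slots and $u=0$ afterwards. Time-sharing with weights $(\beta,\epsilon)$, followed by the same switch, earns only a $2\epsilon/(1+\epsilon)$ fraction of the second arm's reward.

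## 5 Discussions

### 5.1 Reward and Violation Tradeoff

Suppose that a feasible arm exists but no slack is promised. Let $m=1$ and $\rho\le1/2$, with stochastic level-2 rewards. We ask for a fraction $\beta$ of the quota and a fraction $\alpha'$ of the best feasible arm's reward.

Run GS-Q with threshold $\beta\rho$. For a feasible arm $i$, the choice $\lambda=\kappa v_i$ gives $\alpha'=1-\beta\kappa=1-(1-\sqrt\epsilon)^2$.

Conversely, apply Theorem 4 with threshold $\beta\rho$ and mass $\rho$ at $v=1$. The objective in (1) is $\rho(\epsilon+2\sqrt{\epsilon\beta\lambda})$ on $[0,\kappa]$, so $\Phi=\rho(1-\beta\kappa)$. The exact frontier is therefore

$$\sqrt{1-\alpha'}+\sqrt{1-\beta}=1 .$$

In particular, three quarters of both objectives are attainable together. Plain time-sharing promises one half of each.

### 5.2 Impact of Parameter Variations

*The number of streams.* For a comparator with positive totals, let

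$$H_{kl}(q)=\frac{\sum_{t,i}q_i\sqrt{r_{i,k}^tr_{i,l}^t}}{\sqrt{S_k^T(q)S_l^T(q)}}\in[0,1]$$

be the Bhattacharyya coefficient of streams $k$ and $l$. Testing (6) with the vector $y_k=\sqrt{\epsilon_k/S_k^T(q)}$ gives

$$\sum_k\epsilon_k\frac{S_k^T+\Delta_n}{S_k^T(q)}\ge\sum_{k,l}\epsilon_k\epsilon_lH_{kl}(q).$$

With equal shares, time-sharing promises an average ratio of $1/n$. GS promises the average Bhattacharyya coefficient, which need not decay with $n$.

*The slack.* The parameter $\epsilon$ specifies the instances on which the full quota must be met. The instances of Theorem 4 contain $m$ arms that are always available, so their actual slack can be large. The bound still applies, because the policy cannot rule out a later outage.

## 6 Related Work

Multi-level constrained bandits are studied in [1], [9], always with stochastic level-1 rewards. For adversarial constraints, [3] and [4] obtain the ratio $\xi/(1+\xi)$ under a per-slot Slater margin $\xi$, and [5] proves it optimal. The most favorable scaling of our constraint gives $\xi=\epsilon/\beta$, which is the ratio $\epsilon$. The policy of [4] needs no knowledge of the margin, and it has sub-linear regret under stochastic constraints. We claim neither property for GS-Q. Our gains are a larger benchmark and a weaker slack condition.

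Other work restricts the adversary. Stradi et al. [6] obtain bounds that degrade with the non-stationarity of the constraints. Fikioris and Tardos [10] improve the ratio for bandits with knapsacks when rewards and consumptions vary by bounded factors. In Corollary 2, both the compound reward and the constraint may vary arbitrarily over time. Only their quotient is stationary.

Mannor et al. [2] attain the convex hull of the constrained reward-in-hindsight, provided that the constraint can be met against every stationary environment. Related targets appear in [11], [12]. These targets depend on the whole averaged reward table, so they lie outside the class of profile benchmarks in Theorem 4. Our lower bounds use the familiar device of instances that share a prefix, as in [2].

Several ingredients of GS are known. Lemma 1 verifies a halfspace condition in the sense of Blackwell [13], and the use of a no-regret learner to choose the halfspaces follows [14]. The update is the matrix exponentiated gradient of [15], the bonus adapts Exp3.P [16], and the concentration step follows [17]. For one arm with constant rewards, the target inequality reduces to $\sum_k\epsilon_kS_k(q)/S_k\le1$, which is weighted proportional fairness [18]. To our knowledge, the Gram matrix target, the selection rule (5), the benchmark (1), and the two converses are new.

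## 7 Conclusion and Future Work

Overlap between reward streams has an exact value against an adversary, and a Gram matrix expresses it. For two-level rewards, this gives the greatest attainable profile benchmark. Against feasible comparators whose level-2 rewards lie within a constant factor, the ratio improves from $\epsilon$ to order $\sqrt\epsilon$.

Two limitations remain. The guarantees hold at every load, but Theorem 4 proves optimality only under (7). At higher loads, the bound $u_i^t\le1$ may permit a larger benchmark. Also, our lower bounds use outages, so they do not apply to policies that are promised a per-slot margin. The greatest benchmark under that promise is left open.

## Appendix A: Proof of Theorem 1

Write $\langle P,Q\rangle=\operatorname{tr}(PQ)$. We use the following standard facts about symmetric matrices; see [15], [17].

- **(F1)** The Golden–Thompson inequality states that $\operatorname{tr}e^{P+Q}\le\langle e^P,e^Q\rangle$. Also, $e^X\preceq I+X+X^2$ whenever $X\preceq I$.
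- **(F2)** For fixed $P$ and bounded random $X$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{P+X}\le\operatorname{tr}\exp(P+\ln\mathbb Ee^X)$. The map $\operatorname{tr}\exp$ is monotone in the semidefinite order.
- **(F3)** Let $W'$ minimize $\mathrm{KL}(\cdot\|\tilde W)$ over $\mathcal W$, where $\tilde W\succ0$. Since $\mathcal W$ contains a positive definite point, $W'\succ0$. By Bregman's Pythagorean inequality, $0\le\mathrm{KL}(Q\|W')\le\mathrm{KL}(Q\|\tilde W)$ for all $Q\in\mathcal W$.

Let $B=\sqrt{mMTL}=\eta MT=mL/\eta$. Since $\|z_i^t\|\le1$, we have $(Z_i^t)^2\preceq Z_i^t\preceq I$. The same holds for $\bar Z$.

If $\gamma>1/2$, then $mT<4B$, and (6) follows from $\Gamma_t(q)\preceq mTI$. Assume now that $\gamma\le1/2$. Then

$$\eta\le\tfrac14,\qquad p_i^t\ge2\eta,\qquad x_i(W^t)/p_i^t\le1+2\gamma\le2.\tag{8}$$

**Step 1: Mirror descent.** Fix $q\in\mathcal P$ and a unit vector $y\ge0$. Put $Q_i=q_iyy^\top$. Then $D_k(Q)=y_k^2$, so $Q\in\mathcal W$. Moreover,

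$$\mathrm{KL}(Q\|W^1)=\sum_iq_i\ln q_i+m\ln(Mn/m)\le mL .$$

By (8), $\eta X^s\preceq I$. Let $\tilde W=\exp(\ln W^s+\eta X^s)$. Facts (F3) and (F1) give

$$\begin{aligned}\mathrm{KL}(Q\|W^s)-\mathrm{KL}(Q\|W^{s+1})&\ge\eta\langle Q,X^s\rangle+\operatorname{tr}W^s-\operatorname{tr}\tilde W\\&\ge\eta\langle Q-W^s,X^s\rangle-\eta^2\langle W^s,(X^s)^2\rangle .\end{aligned}$$

Summing over $s\le t$ yields

$$\sum_{s\le t}\langle Q,X^s\rangle\le B+\sum_{s\le t}\langle W^s,X^s\rangle+\eta\sum_{s\le t}\langle W^s,(X^s)^2\rangle.\tag{9}$$

**Step 2: The linear term.** Write $D_k=D_k(W^s)$. Lemma 1 and (8) give

$$\sum_i\langle W_i^s,\hat Z_i^s\rangle\le(1+2\gamma)\sum_kD_kh_k^s,\qquad \sum_i\langle W_i^s,\eta\bar Z/p_i^s\rangle\le2\eta M.$$

The last term of $X^s$ contributes exactly $-\sum_kD_kh_k^s$. Since $\sum_kD_kh_k^s\le m$,

$$\langle W^s,X^s\rangle\le2\gamma m+2\eta M=6\eta M.$$

**Step 3: The quadratic term.** The square of a sum of three symmetric matrices is at most three times the sum of their squares. Hence

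$$(X_i^s)^2\preceq3\Big(\frac{\mathbb 1(i\in\mathcal I_s)}{(p_i^s)^2}Z_i^s+\frac14I+I\Big).$$

Let $Y_s=\sum_{i\in\mathcal I_s}1/p_i^s$. Lemma 1 and (8) give $\langle W^s,(X^s)^2\rangle\le6Y_s+4M$.

Let $\mathbb E_s$ denote expectation given the past and the rewards of slot $s$. We have $\mathbb E_sY_s=M$ and $0\le2\eta Y_s/m\le1$. Therefore

$$\mathbb E_se^{2\eta Y_s/m}\le e^{2(e-1)\eta M/m}.$$

By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{s\le T}Y_s\le(e-1)MT+\frac{mL}{2\eta}\le2MT.$$

On this event, (9) gives, for all $t$, $q$ and $y$,

$$\sum_{s\le t}\langle Q,X^s\rangle\le B+6B+16B=23B.\tag{10}$$

**Step 4: Removing the estimates.** Fix an arm $i$, and let $E_s=Z_i^s-\hat Z_i^s$. Then $\mathbb E_sE_s=0$, $\eta E_s\preceq I$, and $\mathbb E_sE_s^2\preceq Z_i^s/p_i^s$. By (F1) and the inequality $\ln P\preceq P-I$,

$$\ln\mathbb E_se^{\eta E_s}\preceq\eta^2Z_i^s/p_i^s.$$

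By (F2), the process $\operatorname{tr}\exp\sum_{s\le t}(\eta E_s-\eta^2Z_i^s/p_i^s)$ is a nonnegative supermartingale with initial value $n$. Apply Ville's maximal inequality and a union bound over the arms. With probability at least $1-\delta$, for all $i$ and $t$,

$$\sum_{s\le t}Z_i^s\preceq\sum_{s\le t}\big(\hat Z_i^s+\eta Z_i^s/p_i^s\big)+\frac L\eta I.$$

Because $y\ge0$, we have $y^\top Z_i^sy\le y^\top\bar Zy$. Test the last display with $y$, multiply by $q_i$, and sum over $i$. Together with (10), this gives

$$y^\top\Gamma_t(q)y\le\sum_{s\le t}\langle Q,X^s\rangle+y^\top\operatorname{diag}(S^t)y+B\le y^\top\operatorname{diag}(S^t)y+24B.$$

Finally, $\Gamma_t(q)$ has nonnegative entries. Replacing an arbitrary unit vector by its entrywise absolute value cannot decrease the leftmost expression, and it leaves the rightmost one unchanged. The inequality therefore holds for all unit vectors. ∎

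## Appendix B: Proof of Theorem 2

By minimality, the positive semidefinite matrix $\operatorname{diag}(d)-\Gamma$ is singular. Its off-diagonal entries are negative. By the Perron–Frobenius theorem, it has a null vector $y$ with strictly positive entries. Define

$$a_k^{(j)}=\frac{z_k^{(j)}\,(y^\top z^{(j)})}{\epsilon_ky_k}>0 .$$

Direct substitution gives

$$\sum_k\frac{r_k^{(j)}}{a_k^{(j)}}=1,\qquad \sum_jm\ell_j\epsilon_ka_k^{(j)}=\frac{(\Gamma y)_k}{y_k}=d_k.\tag{11}$$

**The instance.** Take the $m$ arms described in (a). For each $k$, add $m$ arms that pay $\omega a_k^{(j)}$ in stream $k$ during block $j$, and nothing in the other streams. All remaining arms pay zero. For small $\omega$, all rewards lie in $[0,1]$.

**The forced totals.** Write the policy's expected stream-$k$ reward in block $j$ as

$$\omega T\big(m\ell_j\epsilon_ka_k^{(j)}+e_k^{(j)}\big).$$

Consider the instance in which all rewards are set to zero after block $j$. The policy behaves identically up to that point, and it must honor the shares on this instance too. Comparing with the arms added for stream $k$, we get

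$$\sum_{l\le j}e_k^{(l)}\ge-o(1)\qquad\text{for all }j,k.\tag{12}$$

By (11), the reward vector $r$ of every arm in block $j$ satisfies $\sum_kr_k/a_k^{(j)}\le\omega$. Since $\sum_k\epsilon_k=1$, it follows that

$$\sum_ke_k^{(j)}/a_k^{(j)}\le o(1).\tag{13}$$

Suppose inductively that $e_k^{(l)}=o(1)$ for all $k$ and all $l<j$. Then (12) gives $e_k^{(j)}\ge-o(1)$ for all $k$, and (13) forces $e_k^{(j)}=o(1)$. The second identity in (11) now proves (b). ∎

## Appendix C: Proof of Theorem 3

Let $\tau\le T$ be the last slot of the first phase, so that $A_\tau\le\rho T+m$. Theorem 1 applies to each phase after padding it with zero-reward slots. For the second phase, we apply it conditionally on the history up to $\tau$. Both conclusions hold with probability at least $1-4\delta$, and $\Delta_1\le\Delta_2$.

**Violation.** For $t\le\tau$, the second diagonal entry of (6) gives $A_t\ge\beta A_t(q)-\Delta_2$ for all $q$. For $t>\tau$, we have $A_t\ge\rho T$.

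**Regret.** Let $\tilde G_t=\sum_{s\le t}\sum_{i\in\mathcal I_s}u_i^sw_i^s$. Fix $q$ and $\lambda\in[0,\kappa]$. Testing (6) with $y=(1,\sqrt\lambda)$ gives

$$\sum_{t\le\tau}\sum_iq_iu_i^t\Big(\sqrt{\epsilon w_i^t}+\sqrt{\beta\lambda}\Big)^2\le\tilde G_\tau+\lambda A_\tau+(1+\lambda)\Delta_2 .$$

The second phase gives

$$\sum_{t>\tau}\sum_iq_iu_i^tw_i^t\le\tilde G_T-\tilde G_\tau+\Delta_2 .$$

Add these inequalities, and use the definition of $\psi_\lambda$ together with $\lambda\le1$. We obtain

$$\sum_{t,i}q_iu_i^t\psi_\lambda(w_i^t)-\lambda\rho T\le\tilde G_T+3\Delta_2+m.\tag{14}$$

In the time-varying case $w_i^t=v_i^t$, so (14) is the claimed bound.

**Stochastic level-2 rewards.** Consider the sums of $v_i^t-v_i$ and of $u_i^t(v_i^t-v_i)$ over the first $N$ plays of arm $i$, stopped at the horizon. Both are martingales. Each increment lies in a predictable interval of length at most one.

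Apply the Azuma–Hoeffding inequality and a union bound. With probability at least $1-2\delta$, both sums have absolute value at most $\sqrt{NL'}$ for all $i$ and all $N\le T$. On this event, $w_i^t\ge v_i$ always, and $w_i^t\le v_i+2\sqrt{L'/N_i^t}$ when $N_i^t\ge1$.

Since $\psi_\lambda$ is nondecreasing, we may replace $w_i^t$ by $v_i$ on the left of (14). An arm played $N\ge1$ times contributes at most

$$1+\sum_{j=1}^{N-1}2\sqrt{L'/j}+\sqrt{NL'}\le6\sqrt{NL'}$$

to $\tilde G_T-G_T$. There are $mT$ plays in total, so Cauchy–Schwarz gives $\tilde G_T-G_T\le6\sqrt{mMTL'}$. ∎

## Appendix D: Proof of Theorem 4

The instance has $m$ *safe* arms with $(u,v)=(1,0)$ in every slot, and $m$ identical *risky* arms specified below. All other arms have $(u,v)=(0,0)$. By (7), the safe arms ensure (4).

If $\int v\,d\mu=0$, give the risky arms $(|\mu|/m,0)$ in every slot. Then $G_T=0=\Phi(\mu)$. From now on assume that $\int v\,d\mu>0$, and let $\mu$ have masses $\mu_j$ at the points $\theta_1>\dots>\theta_J$.

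**Step 1: Splitting the profile.** The objective in (1) is concave in $\lambda$ and has infinite slope at zero. It therefore has a maximizer $\lambda>0$. Put

$$c_j=\Big(1+\sqrt{\epsilon\theta_j/(\beta\lambda)}\Big)^{-1}.$$

The derivative of $\psi_\lambda(\theta_j)$ with respect to $\lambda$ is $\beta/c_j$ if $\lambda<\kappa\theta_j$, and zero if $\lambda>\kappa\theta_j$. At $\lambda=\kappa\theta_j$, the superdifferential is $[0,\beta/c_j]$. Optimality of $\lambda$ thus gives numbers $\mu_j'\in[0,\mu_j]$ such that

$$\mu_j'=\mu_j\ \text{ if }\lambda<\kappa\theta_j,\qquad \mu_j'=0\ \text{ if }\lambda>\kappa\theta_j,\qquad \sum_j\frac{\mu_j'}{c_j}=\frac\rho\beta.\tag{15}$$

Call $j$ *active* if $\mu_j'>0$. For active $j$, we have $0<c_j<1$ and

$$\psi_\lambda(\theta_j)-\frac{\beta\lambda}{c_j}=\epsilon\theta_j+\sqrt{\epsilon\beta\lambda\theta_j}=\frac{\epsilon\theta_j}{1-c_j}.$$

If $\mu_j'<\mu_j$, then $\psi_\lambda(\theta_j)=\theta_j$. Substituting (15) into (1) gives

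$$\Phi(\mu)=\sum_{j\text{ active}}\frac{\epsilon\theta_j\mu_j'}{1-c_j}+\sum_j\theta_j(\mu_j-\mu_j').\tag{16}$$

**Step 2: The risky arms.** The first part of the instance has one block for each active $j$, in increasing order of $j$. Block $j$ has $\lceil\ell_jT\rceil$ slots, where $\ell_j=\mu_j'/(mc_j)$. During it, the risky arms have $(u,v)=(c_j,\theta_j)$.

The second part has, for each $j$, a block of $\lceil(\mu_j-\mu_j')T/m\rceil$ slots with $(u,v)=(1,\theta_j)$. Afterwards the risky arms have $u=0$.

By (15), the total length of the blocks is

$$\frac Tm\Big(\frac\rho\beta+|\mu|-\sum_j\mu_j'\Big)+O(1).$$

By (7), this is at most $T$ for large $T$. The risky arms have the profile required in (a).

**Step 3: The policy's reward.** In this step, indices range over the active $j$. Let $b_jT$ be the expected number of plays of risky arms in block $j$ of the first part.

Consider the instance in which all level-1 rewards are set to zero after that block. By (15), its requirement in (3) is $\beta mT\sum_{l\le j}\ell_l+O(1)$. The policy cannot distinguish the two instances before the outage. Each risky play in block $l$ delivers $1-c_l$ less than a safe play. The violation bound therefore implies

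$$\sum_{l\le j}(1-c_l)b_l\le\epsilon m\sum_{l\le j}\ell_l+o(1)\qquad\text{for every active }j.\tag{17}$$

The compound reward earned per unit of level-1 reward given up is

$$\pi_j=\frac{\theta_jc_j}{1-c_j}=\sqrt{\beta\lambda\theta_j/\epsilon}.$$

These numbers are positive and decrease with $j$. Multiply (17) by $\pi_j-\pi_{j+1}$, taking $\pi_{j+1}=0$ for the last active index, and sum over $j$. This gives

$$\sum_j\theta_jc_jb_j=\sum_j\pi_j(1-c_j)b_j\le\sum_j\pi_j\epsilon m\ell_j+o(1)=\sum_j\frac{\epsilon\theta_j\mu_j'}{1-c_j}+o(1).$$

Thus the expected compound reward in the first part is at most $T$ times the first sum in (16), plus $o(T)$. The second part offers at most $T$ times the second sum, plus $O(1)$. This proves (b).

If $J=1$, each arm's level-2 reward can be kept constant. The only outage used in (17) then comes after the whole first part. By (15), the safe arms have delivered at least $\rho T/\beta$ by that time, so the outage instance also satisfies (4). ∎
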